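# Sharp limits to the enhancement of coherence resonance by slowly adapting feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a slowly adapting feedback can enhance the coherence resonance of an active rotator at distance Δ from its threshold. We require that the noise-free system remains excitable, take the limit of infinite timescale separation, and consider the state reached from the unadapted initial condition. For the feedback of Franović, Yanchuk, Eydam, Bačić and Wolfrum, the coefficient of variation R of the interspike intervals stays above an absolute positive constant. For any feedback function with k uniformly bounded derivatives, we prove $R\ge c\,\Delta^{1/2+1/k}\log^{3/2}(1/\Delta)$ at every noise level. We construct feedback functions that attain this order, including the logarithm, without creating bistability. The construction works for every derivative bound when k = 1, and for sufficiently large bounds when k ≥ 2. If the feedback has bounded slope and excitability must survive a doubling of the gain, the optimal order is $\Delta^{1/4}$, and a single harmonic attains it.

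> An excitable system fires most regularly at an intermediate noise level. Near a saddle-node bifurcation this resonance is weak, and even the best spike trains are quite irregular. Slow feedback is known to help. Here we treat the shape of the feedback as free and ask for the best possible outcome. A suitable feedback detects the presence of very weak noise and responds by holding the system above its threshold. The system then fires almost periodically, although it falls silent when the noise is removed. The smoothness of the feedback determines how well this can work.

## I. Introduction

Coherence resonance is the appearance of a minimum in the coefficient of variation R of the interspike intervals as the noise intensity varies [1]. For type-I excitability the minimum is shallow. In the excitable regime of the saddle-node normal form one has $R>1/\sqrt3$ [2], and the same floor was reported in simulations of a rotator with event-triggered feedback [3]. The resonance can be enhanced by delayed feedback [4]. Franović et al. [5] showed numerically that a slow, low-pass filtered feedback also enhances it substantially. We are not aware of an earlier bound on what this type of control can achieve.

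Nearly periodic noise-induced motion is known in other settings. In self-induced stochastic resonance, a slow recovery variable times each escape [6]. In mean-field populations, noise can change the averaged vector field from excitable to oscillatory [7]. Subthreshold adaptation likewise acts on a neuron through its mean voltage [8]. Our constructions share with Refs. [7, 8] the idea of a noise-dependent average. In our setting, however, there is a single rotator, and the slow variable is effectively constant over each interspike interval.

We consider the model of Ref. [5] with an arbitrary 2π-periodic feedback function $h\in C^1$:

$$
\dot x=I-\cos x+\sqrt D\,\xi(t),\qquad \dot I=\varepsilon\,\bigl(I_0-I+h(x)\bigr). \tag{1}
$$

Here ξ is Gaussian white noise. In the notation of Ref. [5], $x=\varphi-\pi/2$ and $I=I_0+\mu$, and the feedback used there is $h=\eta(1-\cos x)$. A constant can be moved from h into $I_0$, so we normalize $h(0)=0$. We write

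$$
\Delta=1-I_0\in(0,1),\qquad \delta=I-1,\qquad \nu=D/2,\qquad v(x)=I-\cos x .
$$

Spikes are the first passages of φ through successive multiples of 2π.

The first equation in (1), with I frozen, is the layer equation. Let ρ be its stationary density and $\langle\cdot\rangle$ the corresponding average. As in Ref. [5], the limit ε → 0 gives the slow flow

$$
I'=F_\nu(I):=I_0-I+\langle h\rangle . \tag{2}
$$

For ν = 0 and I > 1, the average is taken over the periodic rotation. We call h **admissible** if $F_0(I)<0$ for all $I>1$. This says that the noise-free slow flow has no oscillatory state. The feedback of Ref. [5] is admissible exactly when $\eta<\eta_{\rm sn}=\Delta+\sqrt{2\Delta}$.

Let $I^*$ be the fixed point that (2) approaches from $I(0)=I_0$. We define $R(h,D)$ as the coefficient of variation of the interspike intervals of the layer equation at $I^*$, with $R=\infty$ if $I^*\le0$. We write $\|\cdot\|$ for the supremum norm and $\|h\|_k=\max_{1\le j\le k}\|h^{(j)}\|$. The symbol $\asymp$ denotes equality up to positive constant factors.

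**Theorem 1.** *Let $k\ge1$ be an integer.*

*(a) For every $L>0$ there is $c>0$ such that*

$$
R(h,D)\ge c\,\Delta^{\frac12+\frac1k}\log^{3/2}(1/\Delta)
$$

*for all $\Delta\le1/2$, all $D>0$ and all admissible $h\in C^k$ with $\|h\|_k\le L$.*

*(b) There is $L_k\ge0$, with $L_1=0$, such that the following holds for fixed $L>L_k$ and all sufficiently small Δ. There are a real-analytic admissible h, with $\|h\|_k\le L$ and $\|h\|\le1/4$, and a noise level $D\asymp\Delta^{1+2/k}$, for which (2) has exactly one fixed point and*

$$
R(h,D)\asymp\Delta^{\frac12+\frac1k}\log^{3/2}(1/\Delta).
$$

*The mean interspike interval is of order $\log(1/\Delta)$.*

The feedback in part (b) is tuned to Δ. The second theorem describes what happens without such tuning.

**Theorem 2.** *There is an absolute constant $c>0$ with the following properties.*

*(a) For $h=\eta(1-\cos x)$ with $\eta<\eta_{\rm sn}$, one has $R(h,D)\ge c$ for all Δ and D.*

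*(b) If $\|h'\|\le L$ and $2h$ is admissible, then $R(h,D)\ge c\min\{1,\Delta^{1/4}L^{-1/2}\}$ for all Δ and D.*

*(c) For every $b>0$, the feedback $h=-b\sin x=b\cos\varphi$ is admissible, and (2) has exactly one fixed point for every $D>0$. For fixed b and $D=\Delta^2$, one has $R(h,D)\asymp\Delta^{1/4}$ as $\Delta\to0$.*

Sections II and III analyze the averaged dynamics without and with noise, and Sec. IV proves the two theorems. Section V shows that the constructions in Theorem 1(b), and in Theorem 2(c) with $b<I_0$, persist for small positive ε.

## II. Averaging of the deterministic dynamics

For $I>1$ put $I=\cosh y$ and $r=e^{-y}$ with $y>0$. The rotation frequency is $\Omega=\sinh y$, and $\delta=(1-r)^2/(2r)$. The invariant density

$$
K_y(x)=\frac{\Omega}{2\pi v(x)}=\frac{\sinh y}{2\pi(\cosh y-\cos x)}
$$

is the Poisson kernel, as is familiar from the theory of phase oscillators [9]. Convolution with $K_y$ defines a semigroup $\mathcal P_y$, and the noise-free average of h is

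$$
G(I)=(\mathcal P_yh)(0)=u(r),\qquad u(z)=c_0+2\sum_{n\ge1}c_nz^n, \tag{3}
$$

where $c_n=\frac1{2\pi}\int h\cos nx\,dx$. The function u is analytic in the unit disc. By the Cauchy–Schwarz inequality, $|u|\le C\|h'\|$ there. The slow drift is

$$
F_0=G-\Delta-\delta,\qquad F_0(1)=-\Delta .
$$

In particular, the odd part of h has no effect on admissibility.

We will need one smoothing estimate. We have $\partial_y^2\mathcal P_yh=-K_y'*h'$ and $\|K_y'\|_{L^1}=2/(\pi\sinh y)\le1/y$. Hence

$$
\|(1-\mathcal P_y)^2h\|\le\int_0^y\!\!\int_0^y\frac{\|h'\|}{s+t}\,ds\,dt\le2y\|h'\| .
$$

Since $\mathcal P_y$ commutes with $\partial_x$, iteration gives

$$
\|(1-\mathcal P_y)^{2k}h\|\le(2y)^k\|h^{(k)}\| . \tag{4}
$$

## III. Averaging in the presence of noise

Let $I>0$ and $U(x)=Ix-\sin x$. On periodic functions, the operator $v-\nu\partial_x$ has the positivity-preserving inverse

$$
f\mapsto\frac1\nu\int_x^\infty e^{(U(x)-U(s))/\nu}f(s)\,ds . \tag{5}
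$$

Let p be the image of $f=1$, and put $q(x)=p(-x)$. Then $vp-\nu p'=1$ and $vq+\nu q'=1$. The classical formulas [10] for the mean m and variance V of the interspike interval, and for the stationary density, are

$$
m=\int p,\qquad V=2\nu\int q^2p=\nu\int pq\,(p+q),\qquad \rho=\frac pm , \tag{6}
$$

with integrals over one period. In particular, $v\rho=1/m+\nu\rho'$, and m decreases with I.

The effective strength of the noise is

$$
\theta=\nu/\delta^{3/2}\quad(\delta>0),\qquad\theta=\infty\quad(\delta\le0).
$$

**Lemma 1.** *Suppose that $\theta\le1/4$. Then*

$$
\tfrac89\le vp\le\tfrac87,\qquad \frac V{m^2}\asymp\frac{\nu(2I^2+1)}{\Omega^3}, \tag{7}
$$

*with absolute constants. Moreover, with $\chi=\bigl((h-G)/v\bigr)'$,*

$$
\langle h\rangle-G=-\nu\langle\chi\rangle,\qquad \nu\|\chi\|\le\frac{3\nu\|h'\|}{\delta}+\frac\theta2|G| . \tag{8}
$$

*Proof.* With $s=1-\cos x$ we have $|v'|/v^2\le\sqrt{2s}/(\delta+s)^2\le\delta^{-3/2}/2$. Thus $(v-\nu\partial_x)(1/v)$ lies between $1-\theta/2$ and $1+\theta/2$. Applying (5) gives the bounds on $vp$, and the same bounds hold for $vq$. The rest of (7) follows from (6) and $\int v^{-3}=\pi(2I^2+1)/\Omega^5$.

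Next, multiply $\rho=1/(mv)+\nu\rho'/v$ by $h-G$ and integrate by parts. Since $\int(h-G)/v=0$, this gives the identity in (8). The bound follows from

$$
\chi=\frac{h'}v-\frac{hv'}{v^2}+\frac{Gv'}{v^2}
$$

and from $|hv'|\le\|h'\|\,|x\sin x|\le2\|h'\|v$ for $|x|\le\pi$. ∎

The next lemma shows that regular firing requires small θ, and hence a value of I above threshold. It is proved in Appendix A.

**Lemma 2.** *There is an absolute $c>0$ such that $V/m^2\ge c\min\{1,\theta\}$ for all $I>0$ and $\nu>0$.*

Noise breaks the symmetry of the density under $x\mapsto-x$. We measure the asymmetry by $Q=\langle-\sin x\rangle$, which vanishes for noise-free rotations. The following bounds are proved in Appendix B.

**Lemma 3.** *For $\nu>0$, the function Q is positive, and it is strictly decreasing on $I>0$. There is an absolute $c>0$ such that, for $\nu\le1$,*

$$
Q\ge\frac{c\,\nu}{\delta+\nu^{2/3}}\quad(0\le\delta\le1),\qquad Q\ge c\,\bigl(\nu^{1/3}+\sqrt{|\delta|}\bigr)\quad(-1<\delta\le0).
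$$

## IV. Limits of the enhanced coherence resonance

A star marks quantities evaluated at $I^*$. Because the slow flow starts below threshold,

$$
I^*>1\quad\Longrightarrow\quad F_\nu\ge0\ \text{ on }[1,I^*]. \tag{9}
$$

### A. The lower bound

We prove Theorem 1(a). Constants in this subsection depend only on k and L. By Lemma 2, it suffices to show that

$$
\theta^*\ge c\,\Delta^{1+2/k}\log^3(1/\Delta). \tag{10}
$$

The function of Δ on the right is bounded, so we may assume that $\theta^*$ is below a small constant. Then $I^*=\cosh y^*>1$. Since $\delta^*\le\|h\|\le\pi L$, we have $y^*\le C$, and $\delta\asymp y^2$ for $0<y\le y^*$.

Put $\psi(y)=F_0(\cosh y)$. Admissibility and (9) give $F_0<0\le F_\nu$ on $[1,I^*]$, so $|\psi|\le\langle h\rangle-G$ there. We apply (8), use $|G|\le|\psi|+\Delta+\delta$, and absorb the term $\theta|\psi|/2$ into the left side. This yields

$$
|\psi(y)|\le C\nu\,\frac{y+\Delta}{y^3}\qquad\text{if }0<y\le y^*\text{ and }\theta(y)\le\tfrac14 . \tag{11}
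$$

Thus the noise-free drift must almost vanish on a whole interval. Smoothness limits where this interval can begin, and analyticity limits where it can end.

*Step 1: the noise cannot be too weak.* By (3) and (4),

$$
\Bigl|\sum_{j=0}^{2k}(-1)^j\binom{2k}{j}\psi(jy)\Bigr|\le Cy^k\qquad(2ky\le y^*).
$$

Choose $y=\min\{c_1\Delta^{1/k},\,y^*/(2k)\}$, with $c_1$ so small that the right side is at most Δ/2. Since $\psi(0)=-\Delta$, some $j\in\{1,\dots,2k\}$ satisfies $|\psi(jy)|\ge c\Delta$.

If $\theta(y)\le1/4$, then (11) applies at $jy$ and gives $\nu\ge cy^3\Delta/(y+\Delta)$. If $\theta(y)>1/4$, then $\nu\ge cy^3$, and the same inequality holds. As $y+\Delta\le C\Delta^{1/k}$, we obtain

$$
\theta^*\ge c\,\Delta^{1-1/k}\min\{1,\ \Delta^{1/k}/y^*\}^3 . \tag{12}
$$

*Step 2: the fixed point cannot be far above threshold.* The function

$$
f(z)=2z\,(u(z)-\Delta)-(1-z)^2
$$

is analytic and bounded by C in the unit disc. It satisfies $f(0)=-1$ and $f(e^{-y})=2e^{-y}\psi(y)$. For $y^*/2\le y\le y^*$ we have $\theta(y)\le C\theta^*\le1/4$. Hence (11) gives $|f|\le C\theta^*$ on the segment $\Gamma=[e^{-y^*},e^{-y^*/2}]$.

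Let ω be the harmonic measure of Γ at the origin, in the disc slit along Γ. We claim that $\omega\ge cy^*$. The hyperbolic length of Γ is

$$
\log\frac{\tanh(y^*/2)}{\tanh(y^*/4)}\ge c .
$$

The automorphism $z\mapsto(z-r^*)/(1-r^*z)$ therefore maps Γ onto a segment containing a fixed interval $[0,c_2]$ with $0<c_2<1/2$. It maps the origin to $-r^*$. The harmonic measure of $[0,c_2]$ is bounded below on $[-1/2,0)$ and on $|z|=1/2$. By the maximum principle, it is at least $c\log(1/|z|)$ for $1/2\le|z|<1$. Evaluating at $-r^*$ proves the claim.

The two-constants theorem [11] states that

$$
\log|f(0)|\le\omega\log\sup_\Gamma|f|+(1-\omega)\log\sup_{|z|<1}|f| .
$$

The left side is zero and $\theta^*$ is small, so

$$
y^*\le C/\log(1/\theta^*). \tag{13}
$$

If $\theta^*\ge\Delta$, then (10) holds. Otherwise (13) gives $y^*\le C/\log(1/\Delta)$. Inserting this into (12) yields (10), because $\Delta^{1/k}\log(1/\Delta)$ is bounded. ∎

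### B. An optimal feedback

We prove Theorem 1(b). The even part of the feedback will almost cancel the restoring drift $-\Delta-\delta$. The odd part will supply a small positive drift when noise is present.

Fix $b\in(0,1/10]$. We choose $a>0$ small in terms of b and k, and then take Δ sufficiently small. Until a is fixed in Step 3, the constants c and C depend only on k. Put

$$
w=\Delta^{1/k}/a,\qquad \nu=\Delta w^2/a=a^{-3}\Delta^{1+2/k},
$$

$$
M(z)=\frac{(1+a)(1-z)}{1+a-z},\qquad S(z)=\exp\Bigl(-\frac{az}{1+w-z}\Bigr),\qquad E=M^{2k-2}S,
$$

and define

$$
u(z)=\Delta\Bigl(1-\frac{w^2}{(1+w-z)^2}\Bigr)+\frac{(1-z)^2}{2z}\bigl(1-E(z)\bigr), \tag{14}
$$

$$
h_e(x)=\operatorname{Re}u(e^{ix}),\qquad h(x)=h_e(x)-b\sin x .
$$

Since $E(0)=1$, the function u is analytic in a neighborhood of the closed disc. It is real on the real axis and vanishes at 1. Thus h is real-analytic, $h(0)=0$, and $G=u(r)$. For $I>1$,

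$$
F_0=-\frac{\Delta w^2}{(1+w-r)^2}-\delta E(r)<0 , \tag{15}
$$

so h is admissible.

*Step 1: size of the feedback.* On $|z|=1$ we have $|1-z|\le|1+s-z|$ for $s\ge0$, and $\operatorname{Re}\frac z{1+w-z}\ge-\frac12$. Also $1-M=az/(1+a-z)$. Consequently M and S are bounded, and each of M, S and E satisfies

$$
|1-E|\le C\min\Bigl\{1,\frac a{|1-z|}\Bigr\},\qquad|E'|\le\frac{Ca}{|1-z|^2}.
$$

The first term of (14) has derivative at most $2\Delta/w\le2a$. Therefore $|u'|\le Ca$ on the circle, and hence in the disc. For $|x|\le\pi$ we obtain

$$
|h_e'|\le Ca,\qquad |h_e|\le2\Delta+C(1-\cos x)\kappa(x),\qquad\kappa(x):=\min\{1,a/|x|\}. \tag{16}
$$

For small a this gives $\|h'\|\le2b$ and $\|h\|\le1/4$. Since b may be arbitrarily small, we can take $L_1=0$.

For $1\le j\le k$, the j-th derivative of the first term of (14) is at most $C\Delta/w^j\le C$. For the second term, write

$$
(1-z)^2E=(1-z)^{2k}\,S\cdot\Bigl(\frac{1+a}{1+a-z}\Bigr)^{2k-2}
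$$

and use $|S^{(j)}|\le C|1-z|^{-2j}$. The Leibniz rule bounds all derivatives up to order k on the circle by a constant depending only on a and k. Thus $\|h\|_k$ is bounded independently of Δ, which defines $L_k$ for $k\ge2$.

Since $\|h\|\le1/4$, all fixed points of (2) satisfy $-1/2\le\delta\le1/4$. We divide this range at $\delta_1=(4\nu)^{2/3}$, where $\theta=1/4$.

*Step 2: there is no fixed point with $\delta\le\delta_1$.* Put $\delta_-=\max\{0,-\delta\}$. Monotonicity of m and (7) at $\delta_1$ give $1/m\le C\nu^{1/3}$. We also have $\int\kappa\le C\sqrt a$ and $|\kappa'|\le1/a$. Testing $v\rho=1/m+\nu\rho'$ against κ gives

$$
\langle(1-\cos x)\kappa\rangle\le C\sqrt a\,\nu^{1/3}+\nu/a+\delta_- .
$$

The left side is also at most a. We may therefore replace $\delta_-$ by $\min\{a,\delta_-\}\le\sqrt{a\delta_-}$.

By the choice of ν, we have $\Delta\le a\nu^{1/3}$. For small Δ, both $\delta_1$ and $\nu/a$ are at most $a\nu^{1/3}$ as well. Now (16) and Lemma 3 imply

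$$
F_\nu=-\Delta-\delta+\langle h_e\rangle+bQ\ \ge\ (cb-C\sqrt a)\bigl(\nu^{1/3}+\sqrt{\delta_-}\bigr)>0,
$$

provided that a is small.

*Step 3: location of the fixed points.* Let $\delta_1\le\delta\le1/4$, so that $r\ge1/2$. By (15),

$$
F_\nu=Z-\delta E(r),\qquad Z:=bQ+\bigl(\langle h_e\rangle-G\bigr)-\frac{\Delta w^2}{(1+w-r)^2}.
$$

We have $|G|=|u(r)|\le Ca\sqrt\delta$. Applying (8) to $h_e$ gives $|\langle h_e\rangle-G|\le Ca\nu/\delta$. The last term of Z has size at most $a\nu/\delta$. Lemma 3 and (8) give $Q\asymp\nu/\delta$. For small a, therefore,

$$
Z\asymp\nu/\delta . \tag{17}
$$

We now fix a, and allow constants to depend on a and b.

Put $\Lambda=\log(1/\nu)\asymp\log(1/\Delta)$, and note that $w\Lambda\to0$ as $\Delta\to0$. By (17), every fixed point satisfies

$$
\delta^2M(r)^{2k-2}S(r)\asymp\nu , \tag{18}
$$

where $1-r\le M(r)\le1$.

If $y\le a/(3\Lambda)$, then $ar/(1+w-r)\ge ar/(y+w)\ge2\Lambda$. This gives $S(r)\le\nu^2$, which contradicts (18).

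If $y\ge3a/\Lambda$, then $ar/(1+w-r)\le a/y\le\Lambda/3$. The left side of (18) is then at least $c\Lambda^{-2k-2}\nu^{1/3}$, which is again a contradiction.

Every fixed point therefore has $y\asymp1/\Lambda$. By (7),

$$
m\asymp\Lambda,\qquad R^2\asymp\nu\Lambda^3\asymp\Delta^{1+2/k}\log^3(1/\Delta).
$$

*Step 4: uniqueness.* We first show that $|\partial_IZ|\le C\nu/\delta^2$ for $\delta_1\le\delta\le1/4$. Differentiating the equation for p gives $(v-\nu\partial_x)\partial_Ip=-p$. By (5) and (7),

$$
0\le-\partial_Ip\le\|p\|\,p\le2p/\delta,
$$

so $|\partial_I\log\rho|\le2/\delta$. Next, $|\partial_Ir|=r/\Omega\le C\delta^{-1/2}$, and hence $|\partial_IG|\le C\delta^{-1/2}$. The estimates in the proof of Lemma 1 then give $|\chi|\le C/\delta$ and

$$
|\partial_I\chi|=\Bigl|-\frac{h'}{v^2}+\frac{v'\,\partial_IG}{v^2}+\frac{2(h-G)v'}{v^3}\Bigr|\le\frac C{\delta^2}.
$$

Since $Z=-\nu\langle\chi\rangle-a\nu/(1+w-r)^2$, the bound on $\partial_IZ$ follows. At a fixed point it reads $|\partial_IZ|\le C\nu\Lambda^4$.

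On the other hand, δ and $M(r)$ increase with I, and at a fixed point

$$
\partial_I\log S(r)=\frac{a(1+w)\,r}{(1+w-r)^2\,\Omega}\ge c\Lambda^3 .
$$

There we also have $\delta E=Z\ge c\nu\Lambda^2$, so $\partial_I(\delta E)\ge c\nu\Lambda^5$. For small Δ it follows that $\partial_IF_\nu<0$ at every zero of $F_\nu$. There is at least one zero because h is bounded, and so there is exactly one. ∎

### C. Feedback without fine tuning

We prove Theorem 2.

*(a)* By Lemma 2, we need a lower bound on $\theta^*$ and may assume $I^*>1$. This forces $\eta>0$. Since $\langle v\rangle=2\pi/m$,

$$
F_\nu=2\pi\eta/m-\Delta-(1+\eta)\delta .
$$

In the variable $s=\tanh(y/2)$ we have $\delta=2s^2/(1-s^2)$ and $\Omega=2s/(1-s^2)$. The function

$$
B(s)=\frac{\Delta+(1+\eta)\delta}{\eta\,\Omega}
$$

is therefore a linear combination of s and $1/s$. Admissibility means $B>1$, so

$$
B(s^*/4)+B(s^*)=\tfrac52B(s^*/2)>\tfrac52 .
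$$

Suppose that $\theta\le1/4$ at $s^*/4$, and hence also at $s^*$. Then (7) gives $2\pi/m\le9\Omega/8$ at both points. By (9), $B\le9/8$ at both points, which is a contradiction.

Thus $\theta>1/4$ at $s^*/4$. Finally, $\delta^*/\delta(s^*/4)\le16(1+\delta^*/2)$ and $\delta^*\le2\eta<5$. Hence $\theta^*$ exceeds an absolute positive constant.

*(b)* By Lemma 2, we may assume $\theta^*\le1/4$. Admissibility of $2h$ gives $G<(\Delta+\delta)/2$. At the fixed point, (8) implies

$$
\Delta+\delta^*=\langle h\rangle\le\tfrac9{16}(\Delta+\delta^*)+3L\theta^*\sqrt{\delta^*}.
$$

Since $\Delta+\delta^*\ge2\sqrt{\Delta\delta^*}$, we obtain $\theta^*\ge7\sqrt\Delta/(24L)$. Lemma 2 gives the claim.

*(c)* The feedback is odd, so $G=0$ and every multiple of h is admissible. By Lemma 3, $F_\nu=-\Delta-\delta+bQ$ is positive for $I\le I_0$ and strictly decreasing for $I>0$. It therefore has a unique zero.

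Let $\nu=\Delta^2/2$. For a sufficiently small constant $c_3>0$ and small Δ, Lemma 3 gives $F_\nu>0$ at $\delta=c_3\Delta$. Hence $\delta^*>c_3\Delta$ and $\theta^*\le C\sqrt\Delta$. By (8), also $(\delta^*)^2\le3b\nu$. Now (7) gives $R^2\asymp\theta^*\asymp\sqrt\Delta$. ∎

## V. Finite timescale separation

The next statement transfers the constructions from the slow flow to the full system.

**Proposition 3.** *Let h be admissible, with $I_0+\min h>0$.*

*(a) For $D=0$ and all sufficiently small ε, every trajectory of (1) has only finitely many spikes.*

*(b) Let $D>0$, and suppose that (2) has exactly one fixed point. Start (1) with $I(0)=I_0$, and let $R_{\varepsilon,n}$ be the coefficient of variation of its n-th interspike interval. Then*

$$
\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ |R_{\varepsilon,n}-R(h,D)|=0 .
$$

*Proof.* (a) Every trajectory eventually stays below $\bar I=2+\|h\|$. For $I\in[1,\bar I]$, the noise-free layer equation has a unique invariant probability measure. At $I=1$ it is the point mass at 0. On this interval, $F_0\le-3\gamma$ for some $\gamma>0$.

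There is a time $t_0$ such that the average of $I_0-I+h$ over $[0,t_0]$ is at most $-2\gamma$, for all these I and all initial phases. Otherwise, a limit of occupation measures over increasingly long times would be an invariant measure violating $F_0\le-3\gamma$.

By continuous dependence, there is $\beta>0$ such that, for small ε,

$$
I(t)\in[1-\beta,\bar I]\quad\Longrightarrow\quad I(t+t_0)\le I(t)-\varepsilon\gamma t_0 .
$$

Since I changes by $O(\varepsilon)$ in time $t_0$, it eventually stays below $1-\beta/2$. After that, x cannot cross a multiple of 2π in the forward direction.

(b) The variable I stays in the compact interval $J=I_0+[\min h,\max h]\subset(0,\infty)$. Let $I_n$, $n\ge1$, be its value at the n-th spike, and let $\tau_n$ be the following interspike interval. Comparison with the layer equation at $\min J$ bounds all conditional moments of $\tau_n$, uniformly in $I_n$ and ε.

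On a fixed time interval after the spike, the drift of x differs from the frozen drift by $O(\varepsilon)$. By Girsanov's theorem, the total variation distance between the two path laws tends to zero, uniformly in $I_n$. Together with the moment bounds, this shows that the first two conditional moments of $\tau_n$ converge uniformly to those of the layer equation at $I_n$.

For the layer equation, regeneration gives $\mathbb E\int_0^\tau h(x)\,dt=m\langle h\rangle$. The same argument therefore yields, uniformly on J,

$$
\mathbb E[I_{n+1}-I_n\mid I_n]=\varepsilon\,m(I_n)F_\nu(I_n)+o(\varepsilon),\qquad \mathbb E[(I_{n+1}-I_n)^2\mid I_n]=O(\varepsilon^2).
$$

Uniqueness of the fixed point implies $(I-I^*)F_\nu<0$ for $I\ne I^*$. For each $\alpha>0$ there is thus a $\gamma'>0$ with

$$
(I-I^*)\,mF_\nu\le-\gamma'\bigl((I-I^*)^2-\alpha\bigr)\quad\text{on }J .
$$

For $W_n=\mathbb E(I_n-I^*)^2$ this gives $W_{n+1}\le W_n-2\varepsilon\gamma'(W_n-\alpha)+o(\varepsilon)$. Hence $\limsup_nW_n\le\alpha+o(1)$. Since α is arbitrary, and m and V are continuous on J, the claim follows. ∎

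## VI. Discussion and outlook

The attainable coherence depends strongly on the shape of the feedback. With the feedback $1-\sin\varphi$ of Ref. [5], R stays bounded away from zero at all gains that preserve excitability. The feedback $\cos\varphi$ averages to zero over a noise-free rotation but has a positive average in the presence of noise. It makes the resonance arbitrarily deep near threshold. Among feedback functions of bounded slope, its order $\Delta^{1/4}$ can be improved only by giving up the gain margin in Theorem 2(b).

Theorem 1 gives the limit of such improvements. Its power of Δ reflects how quickly a smooth feedback can cancel the restoring drift above threshold. Its logarithm reflects how far this cancellation can be continued.

These small values of R are resonances in the usual sense. For fixed h, one has $\theta^*\to\infty$ as $D\to\infty$. As $D\to0$, one has $F_\nu(1)\to-\Delta$, so that $I^*<1$. By Lemma 2, R stays above an absolute constant at both ends of the noise range.

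We have not optimized the constants, and we make no quantitative claim at the value $I_0=0.95$ used in Ref. [5]. Our lower bounds take ε → 0 first and follow the slow flow from $I_0$. If the slow flow is multistable, the bounds in Theorems 1(a) and 2(a) do not cover other stable states reached by rare switching. Finding the optimal coherence when such states are allowed, or when ε is comparable to the firing rate, is not addressed here.

## Appendix A: Proof of Lemma 2

For $\theta\le1/4$ the claim follows from (7). Let $\theta>1/4$, so that $\delta<(4\nu)^{2/3}$.

Put $P=\nu pq$. The equations for p and q give $P'=p-q$. In the coordinate $d\sigma=(p+q)\,dx$, the positive function P is therefore 1-Lipschitz on a circle of length $2m$. By (6),

$$
V=\int P\,d\sigma\ge\min\{m,P(0)\}^2 .
$$

It remains to prove $m\le CP(0)$.

Let $x_0$ be the first positive solution of $U(x_0)=\nu$. From $U(x)\le\delta x+x^3/6$ for $x\ge0$ we get $x_0\ge\nu^{1/3}/3$. Hence

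$$
P(0)=\frac1\nu\Bigl(\int_0^\infty e^{-U/\nu}\Bigr)^2\ge\frac{x_0^2}{e^2\nu}\ge\frac c{x_0}.
$$

By (5) and periodicity,

$$
m=\frac1\nu\iint_{x<s,\ |x+s|<2\pi}e^{(U(x)-U(s))/\nu}\,dx\,ds .
$$

Since U is odd, the region $x<0<s$ contributes at most $P(0)$. The remainder is twice the contribution of the region $0<x<s<2\pi-x$, which we divide at $x=x_0$.

For $x\le x_0$ we have $e^{U(x)/\nu}\le e^2e^{-U(x)/\nu}$. This part contributes at most $e^2P(0)$.

For $x_0<x<\pi$, convexity of U gives $U(x)>0$. Thus $v(x)>\frac{\sin x}{x}-\cos x\ge cx^2$. Moreover, $v\ge v(x)$ on $[x,2\pi-x]$. The integral over s, including the factor $1/\nu$, is therefore at most $1/v(x)$. This part contributes at most $C/x_0\le CP(0)$. ∎

## Appendix B: Proof of Lemma 3

We start from the classical Bessel representation of the stationary moments [12]. The moments $\zeta_n=\langle e^{-in\varphi}\rangle$ satisfy

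$$
\zeta_{n-1}-\zeta_{n+1}=2(\nu n+iI)\zeta_n\qquad(n\ge1).
$$

The bounded solution with $\zeta_0=1$ is $\zeta_n=\mathcal I_{n+iI/\nu}(1/\nu)/\mathcal I_{iI/\nu}(1/\nu)$, where $\mathcal I$ is the modified Bessel function of the first kind. Hence

$$
Q=\operatorname{Re}\zeta_1=\tfrac12\,\partial_s\log|\mathcal I_{iI/\nu}(s)|^2\Big|_{s=1/\nu}.
$$

The power series for a product of two Bessel functions [13, Eq. 10.31.3] turns this into

$$
Q=\nu\,\frac{\sum_{n\ge0}n\,\gamma_n\lambda_n}{\sum_{n\ge0}\gamma_n\lambda_n},\qquad \gamma_n=4^{-n}\binom{2n}n,\qquad\lambda_n=\prod_{j=1}^n\frac1{I^2+\nu^2j^2}.
$$

Thus $Q/\nu$ is the mean of a probability distribution on the nonnegative integers, and it is positive. Increasing $I>0$ multiplies the weights by a strictly decreasing function of n, which lowers the mean.

Suppose that an integer $N\ge1$ and a number $A\ge0$ satisfy $I^2+\nu^2N^2\le1+A/N$. Then $\lambda_n(1+A/N)^n$ is nondecreasing for $n\le N$. The mean can only decrease if we restrict to $n\le N$ and then replace $\lambda_n$ by $(1+A/N)^{-n}$, which lies in $[e^{-A},1]$. Therefore

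$$
Q\ge\nu e^{-A}\,\frac{\sum_{n\le N}n\gamma_n}{\sum_{n\le N}\gamma_n}=\frac{e^{-A}\nu N}3 .
$$

The last identity follows from the generating function $\sum\gamma_nt^n=(1-t)^{-1/2}$.

For $0\le\delta\le1$, take $N=\lceil(\delta+\nu^{2/3})^{-1}\rceil$ and $A=36$. This gives the first bound.

For $-1<\delta\le0$, monotonicity gives $Q\ge c\nu^{1/3}$. The choice $N=\lfloor\sqrt{1-I^2}/\nu\rfloor$ and $A=0$ gives $3Q\ge\sqrt{|\delta|}-\nu$, which is trivially true when $N=0$. These two estimates together give the second bound. ∎
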